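# Scale-Free Noise Injection: Tight Performance Guarantees for Imitator Policies with Any Lipschitz Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Lipschitz Markov Decision Process, Behavioral Cloning (BC) turns a training error $\varepsilon$ into a performance gap of order $\varepsilon^\alpha$. The known exponent $\alpha$ vanishes as the Lipschitz constant of the imitator grows. We ask whether noise injection can remove this dependence when the imitator is compared with the noiseless expert. We first show that its standard forms cannot. Then, we construct one parameter-free noise, used only in the demonstrations, under which the offline error bounds the on-policy error up to logarithmic factors. As a consequence, every Lipschitz imitator obtains the exponent of the expert, without differentiability, determinism or stability assumptions. Finally, we prove that this exponent is optimal. For a family of problems with exponent one, we determine the best guarantee over all noise processes: it is $\varepsilon\log^{j+1}(1/\varepsilon)$, up to $\log\log$ factors, for an explicit integer $j$.

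## 1 Introduction

Teaching by demonstration is often the cheapest way to obtain a controller, since it requires neither a reward function nor a model. Behavioral Cloning (BC) is its simplest form, in which an imitator policy is fitted to the actions of an expert. The imitator is trained on the expert's states but evaluated on its own, so its errors compound (Ross and Bagnell 2010).

Maran, Metelli, and Restelli (2023) quantified this effect for Lipschitz Markov Decision Processes (MDPs). A training error $\varepsilon$ costs $O(\varepsilon^\alpha)$, where $\alpha$ is a Hölder exponent of the *imitator's* value function. However regular the expert is, this exponent tends to zero as the imitator's Lipschitz constant grows. They also proved a linear bound under noise injection (Laskey et al. 2017), but that bound compares two noisy policies. This leaves a question: *what is the best exponent that noise injection can deliver against the original expert, and which noise delivers it?*

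Later analyses work under additional structure. Simchowitz, Pfrommer, and Jadbabaie (2025) showed that errors can compound exponentially even in stable systems. Block et al. (2023) and Cao and Xie (2026) prevent this by combining stability with imitators that are continuous in total variation, or in a relaxation of it. The closest result is that of Zhang et al. (2025), who mix clean and noisy demonstrations and deploy without noise. Their analysis linearizes the system, and requires deterministic smooth dynamics, smooth policies, and an exponentially stabilizing expert.

**Original Contributions.** We answer the question under Lipschitz assumptions alone.

1. We show that i.i.d. noise kept at deployment loses a polynomial factor, whatever its law. Gaussian noise used only in the demonstrations does not improve the imitator's exponent, whatever its variance (Section 3).
2. We introduce *scale-free noise*, which gives every Lipschitz imitator the exponent of the *expert*. The imitator's Lipschitz constant affects only constant and logarithmic factors (Section 4).
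3. We prove that no noise process achieves a better exponent. For constant experts with exponent one, we also match the power of the logarithm (Section 5).

The second point rests on a result of independent interest: one batch of demonstrations, collected without reference to the learner, controls the error on the imitator's *own* states. DAgger (Ross, Gordon, and Bagnell 2011) controls this quantity through repeated interaction.

## 2 Preliminaries

We fix the notation (Section 2.1) and the imitation model (Section 2.2).

### 2.1 Mathematical Background

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $x_+=\max\{x,0\}$, and $\mathbb N=\{0,1,\dots\}$. We abbreviate "$L$-Lipschitz continuous" as $L$-LC. The positive constants $c,C$ may change between occurrences. They depend only on the fixed parameters of a statement, never on $\varepsilon$.

**Wasserstein Distance.** The distance $\mathcal W(\mu,\nu)$ is the minimum expected distance between $X\sim\mu$ and $Y\sim\nu$ over all couplings. Optimal couplings can be chosen measurably, and two couplings with a common marginal can be glued (Villani 2009, Corollary 5.22 and Chapter 1).

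### 2.2 Markov Decision Processes

Consider an MDP $(\mathcal S,\mathcal A,p,r,\gamma,\mu)$ with $\gamma\in(0,1)$. The state space $(\mathcal S,d_{\mathcal S})$ is compact with diameter at most $1$. The action space $\mathcal A\subseteq\mathbb R^m$ is closed and convex, with Euclidean projection $\Pi$. A policy $\pi$ has return $J^\pi=\mathbb E\sum_t\gamma^tr(s_t,a_t)$ and visitation distribution $d^\pi=(1-\gamma)\sum_t\gamma^t\mathrm{Law}(s_t)$.

**Assumption 1 (Lipschitz MDP).** The maps $(s,a)\mapsto p(\cdot|s,a)$ and $r$ are $L_p$-LC in $\mathcal W$ and $L_r$-LC, respectively, for the distance $d_{\mathcal S}(s,s')+\|a-a'\|$.

**Assumption 2 (Lipschitz Policies).** The expert $\pi_E$ and the imitator $\pi_I$ are stationary, possibly stochastic, and play actions of norm at most $1$. They are $L_E$-LC and $L_I$-LC in $\mathcal W$.

Both assumptions hold throughout, with $L_p,L_r,L_I>0$.

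**Critical Exponents.** Let
$$\bar\alpha(\lambda)=\sup\{\alpha\in(0,1]:\gamma\lambda^\alpha<1\}.$$
This equals $\log(1/\gamma)/\log\lambda$ if $\gamma\lambda>1$, and $1$ otherwise. We set $\Lambda_E=L_p(1+L_E)$, $\Lambda_I=L_p(1+L_I)$, $\bar\alpha_E=\bar\alpha(\Lambda_E)$, and $\bar\alpha_I=\bar\alpha(\Lambda_I)$.

**Noise Injection.** A *noise process* is a random sequence $\eta=(\eta_t)_{t\in\mathbb N}$ in $\mathbb R^m$, independent of the randomness of the MDP and of the policies. Its terms may be arbitrarily correlated. A noisy policy draws $a_t\sim\pi(\cdot|s_t)$ and executes $\Pi(a_t+\eta_t)$. We denote its return and visitation distribution by $J^{\pi,\eta}$ and $d^{\pi,\eta}$.

The demonstrations record the unperturbed action $a_t$. Accordingly, the local error and the *training error* are
$$w(s)=\mathcal W(\pi_E(\cdot|s),\pi_I(\cdot|s)),\qquad \mathcal E_\alpha(\eta)=\mathbb E_{s\sim d^{\pi_E,\eta}}[w(s)^\alpha].$$
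For deterministic policies, $\mathcal E_2$ is the mean squared error (MSE).

## 3 The Limits of Standard Noise Injection

We begin with the known guarantees for this model, which serve only as a comparison.

**Theorem 1 (Maran, Metelli, and Restelli 2023).**

*(i) For every $0<\alpha<\bar\alpha_I$, we have $J^{\pi_E}-J^{\pi_I}\le C\,\mathcal E_\alpha(0)$.*

*(ii) Let $|r|\le R_{\max}$. Let the $\eta_t$ be i.i.d., with a density that moves by at most $L_\ell\|x\|$ in total variation when translated by $x$. Then,*
$$J^{\pi_E,\eta}-J^{\pi_I,\eta}\le \frac{2L_\ell R_{\max}}{(1-\gamma)^2}\,\mathcal E_1(\eta).$$

Most of our negative results use the most regular expert possible. A *zero-expert instance* consists of an MDP satisfying Assumption 1 with $\mathcal A=\mathbb R^m$, an optimal expert that always plays $0$, and a deterministic $L_I$-LC imitator. In such an instance, $\Lambda_E=L_p$.

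### 3.1 Noise at Deployment

The linear rate of Theorem 1(ii) does not survive the comparison with the noiseless expert.

**Theorem 2.** *Let $m=1$ and $1\le L_p<1/\gamma<\Lambda_I$, so that $\bar\alpha_I<\bar\alpha_E=1$. For all small $\varepsilon$ and every i.i.d. noise $\eta$, there is a zero-expert instance with*
$$\mathcal E_1(\eta)\le\varepsilon\qquad\text{and}\qquad J^{\pi_E}-J^{\pi_I,\eta}\ge c\,\varepsilon^{1/(2-\bar\alpha_I)}.$$

### 3.2 Noise with a Single Scale

Switching the noise off at deployment removes its bias. With the usual distributions, it can also remove the whole benefit.

**Theorem 3.** *Let $m=1$, $L_p>1$, $\gamma\Lambda_I>1$, and $\alpha>\bar\alpha_I$. Let $\xi=(\xi_t)$ be i.i.d., with a bounded density and finite moments of all orders. For all small $\varepsilon$, there is a deterministic zero-expert instance with*
$$\sup_{\sigma\ge0}\mathcal E_2(\sigma\xi)\le\varepsilon^2\qquad\text{and}\qquad J^{\pi_E}-J^{\pi_I}\ge\varepsilon^{\alpha}.$$

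Both theorems are proved in Appendix C. Theorem 3 covers Gaussian and uniform noise, and one instance defeats all values of $\sigma$. Therefore, it does not help to tune $\sigma$, to redraw it in each episode, or to add clean episodes.

**Example 1.** Take $\gamma=1/2$, $L_p=1.2$, $L_E=0$, and $L_I=2$. The expert has exponent $1$. Without noise, or with Gaussian noise in the demonstrations, the worst-case exponent is $\bar\alpha_I\approx0.54$. With the same i.i.d. noise in training and deployment, the exponent in $\mathcal E_1$ is at most $1/(2-\bar\alpha_I)\approx0.69$.

## 4 Scale-Free Noise Injection

We now define a noise that avoids both obstructions (Section 4.1). We show that it controls the on-policy error (Section 4.2) and deduce the performance guarantee (Section 4.3).

### 4.1 Definition and Basic Property

We know neither when the imitator will start to drift nor how large its errors will be. The noise guesses both. Let
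$$\rho_k=\frac{c_0}{(k+2)\log^2(k+2)},\qquad k\in\mathbb N,$$
where $c_0$ makes these weights sum to one.

**Definition 1 (Scale-Free Noise).** Draw $\tau,K_0,K_1,\dots$ from $\rho$, and $U_0,U_1,\dots$ uniformly from the unit ball, all independently. Set
$$\eta^\star_t=\begin{cases}0&\text{if }t<\tau,\\ 2^{2-K_t}U_t&\text{if }t\ge\tau.\end{cases}$$

Let $\ell$ be the density of $2^{2-K_t}U_t$. Near the origin, it behaves as $\|x\|^{-m}$ up to logarithms. Hence, it reproduces a vector of any size to a fixed *relative* accuracy with sizeable probability.

**Proposition 4.** *Let $\|e\|\le2$, $\kappa\in(0,1]$, $N\in\mathbb N$, and let $U$ be uniform in the unit ball. The density of $e+\kappa\max\{\|e\|,2^{-N}\}U$ is at most $(4/\kappa)^m\rho_{N+1}^{-1}\,\ell$.*

The proof is in Appendix A. Spreading mass over all scales is a familiar device in decentralized routing (Kleinberg 2000) and blind search (Dietzfelbinger et al. 2008). Random switching times are common in interactive imitation (Ross and Bagnell 2014).

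### 4.2 A Bound on the On-Policy Error

Our bounds depend on how fast the expert's closed loop separates nearby states.

**Definition 2.** A number $\Lambda>0$ is an *expansion rate* of the expert if, for all $s,s'$, there is a coupling $(b,b')$ of $\pi_E(\cdot|s)$ and $\pi_E(\cdot|s')$, measurable in $(s,s')$, such that
$$\mathbb E\sup_{\|u\|\le2}\mathcal W\big(p(\cdot|s,\Pi(b+u)),\,p(\cdot|s',\Pi(b'+u))\big)\le\Lambda\, d_{\mathcal S}(s,s').$$

Since $\Pi$ is $1$-LC, the optimal coupling shows that $\Lambda_E$ is always an expansion rate. Thus, the definition adds no assumption, but it credits stabilizing feedback. For instance, let $\mathcal A=\mathbb R$, let the next state be $2s+a$ clipped to $[-\frac12,\frac12]$, and let $\pi_E(s)=-3s/2$. Then $\Lambda=1/2$ is admissible, whereas $\Lambda_E=5$.

Fix an expansion rate $\Lambda$ and $\alpha\in(0,1]$ with $\gamma\Lambda^\alpha<1$. Define $\theta$ and $G$, and choose $j\in\mathbb N$, so that
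$$\theta=\gamma\Lambda^\alpha,\qquad G=\frac{\gamma\,(L_p(L_E+L_I))^\alpha}{1-\theta},\qquad G\theta^j<1.\tag{1}$$
Such a $j$ exists for every $L_I$, and the smallest one grows logarithmically in $L_I$.

**Theorem 5 (Offline Error Controls On-Policy Error).** *Under (1), let $\omega=1-G\theta^j$ and $\kappa=\min\{1,(\omega/(2G))^{1/\alpha}\}$. For all $N,T\in\mathbb N$,*
$$\mathbb E_{s\sim d^{\pi_I}}[w(s)^\alpha]\le\frac{2}{\omega\rho_T}\left(\frac{(4/\kappa)^m}{\rho_{N+1}}\right)^{j}\mathcal E_\alpha(\eta^\star)+2^{-\alpha N}+2\gamma^{T+1}.$$

The proof is in Appendix B. An imitator trajectory is an expert trajectory perturbed by the imitator's errors. Reproducing all these errors by chance would be exponentially unlikely. However, errors older than $j$ steps account for at most a fraction $G\theta^j<1$ of the discounted on-policy error, which can be absorbed into the left-hand side. The noise only has to reproduce the last $j$ errors, to relative accuracy $\kappa$.

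The argument does not require $d^{\pi_I}$ to have a density with respect to $d^{\pi_E,\eta^\star}$. It changes measure only on an auxiliary trajectory that stays near the imitator's, in the spirit of asymptotic coupling (Hairer, Mattingly, and Scheutzow 2011).

### 4.3 A Bound with the Exponent of the Expert

**Theorem 6 (Error Rate with Scale-Free Noise).** *Under (1), if $\mathcal E_\alpha(\eta^\star)\le\varepsilon\le1/100$, then*
$$|J^{\pi_E}-J^{\pi_I}|\le C\,\varepsilon\left(\log\frac1\varepsilon\right)^{j+1}\left(\log\log\frac1\varepsilon\right)^{2j+2},$$
*where $C$ depends only on $\gamma,\alpha,m,\Lambda,j$ and the Lipschitz constants.*

The proof is in Appendix B. Both returns are those of noiseless policies, so there is no bias term.

**Remark 1.** If $\mathcal E_1(\eta^\star)\le\varepsilon$ or $\mathcal E_2(\eta^\star)\le\varepsilon^2$, Jensen's inequality gives $\mathcal E_\alpha(\eta^\star)\le\varepsilon^\alpha$ for all $\alpha\in(0,1]$. Applying Theorem 6 with a slightly larger exponent absorbs the logarithms. Hence, for every finite $L_I$,
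$$|J^{\pi_E}-J^{\pi_I}|=O(\varepsilon^\alpha)\qquad\text{for all }0<\alpha<\bar\alpha(\Lambda),$$
and in particular for all $0<\alpha<\bar\alpha_E$.

**Remark 2.** If $\Lambda<1$, take $\alpha=1$. Since $G\theta^j$ increases with $\gamma$, one $j$ works for all discount factors, with $\omega$ and $\kappa$ bounded away from zero. Theorem 5 then bounds the on-policy error by $\varepsilon/(1-\gamma)$, up to constants and logarithms. Thus, the absence of exponential compounding established by Zhang et al. (2025) also holds, with scale-free noise, for stochastic and nondifferentiable dynamics and policies.

## 5 The Tightness of the Bound

The expert's exponent is the natural limit. This follows by adding feedback to the counterexample of Maran, Metelli, and Restelli (2023).

**Proposition 7.** *Let $\gamma\Lambda_E>1$ and $L_I\ge L_E$. There are an MDP and an expert such that, for all small $\varepsilon$, some imitator has $w\le\varepsilon$ everywhere and $J^{\pi_E}-J^{\pi_I}\ge c\,\varepsilon^{\bar\alpha_E}$.*

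Since $w\le\varepsilon$ everywhere, this applies to every training distribution. When $L_I<L_E$, Theorem 1(i) already gives an exponent at least $\bar\alpha_E$ without noise.

The logarithms in Theorem 6 are also necessary. Consider zero-expert instances with $\alpha=1$ and $\theta=\gamma L_p<1$. Condition (1) becomes
$$L_I\,\theta^{j+1}<1-\theta.$$
For $j=0$, this is exactly the condition $\gamma L_p(1+L_I)<1$ under which Rachelson and Lagoudakis (2010) proved that the value function is Lipschitz. The next theorem shows that their condition is the first in a sequence of thresholds.

**Theorem 8 (Optimal Power of the Logarithm).** *Let $m=1$, $1\le L_p<1/\gamma$, and $\theta=\gamma L_p$. Let $j\ge1$ satisfy*
$$L_I\,\theta^{j+1}<1-\theta<L_I\,\theta^{j}.$$
*For all small $\varepsilon$ and every noise process $\eta$, there is a zero-expert instance with $\mathcal E_1(\eta)\le\varepsilon$ and*
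$$J^{\pi_E}-J^{\pi_I}\ge c\,\varepsilon\left(\log\frac1\varepsilon\right)^{j+1}\left(\log\log\frac1\varepsilon\right)^{-(j+1)}.$$

Both results are proved in Appendix C. The noise in Theorem 8 may be designed with knowledge of $\varepsilon$ and of all the constants. Even so, it improves on $\eta^\star$ by at most a power of $\log\log(1/\varepsilon)$. One logarithm pays for guessing when the drift starts, and the other $j$ pay for guessing the sizes of $j$ errors.

**Example 1 (continued).** Here $\theta=0.6$ and $2\theta^4<0.4<2\theta^3$, so $j=3$. Up to $\log\log$ factors, scale-free noise guarantees a gap of $\varepsilon\log^4(1/\varepsilon)$, and no noise in the demonstrations guarantees a smaller one.

## 6 Practical Considerations

The procedure requires no knowledge of $\alpha$, $\gamma$, $\varepsilon$, or the Lipschitz constants. For deterministic policies, one collects demonstrations under $\eta^\star$ and minimizes the MSE. The expert must be able to act in perturbed states, and occasional large perturbations must be tolerable.

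Our guarantees are asymptotic, and we report no experiments. The integer $j$ is large when $\theta$ is close to $1$, and the constant in Theorem 6 is exponential in the action dimension $m$. Theorem 8 shows that the first limitation is unavoidable. The next result, proved in Appendix C, shows the same for the second.

**Theorem 9.** *Let $L_p\ge1$, $\gamma\Lambda_I>1$, and $\alpha>\bar\alpha_I$. For all small $\varepsilon$, all $m\ge C\log(1/\varepsilon)$, and every noise process $\eta$, there is a deterministic zero-expert instance with $\mathcal E_2(\eta)\le\varepsilon^2$ and $J^{\pi_E}-J^{\pi_I}\ge\varepsilon^\alpha$.*

Thus, any guarantee with an exponent above $\bar\alpha_I$ has a constant exponential in $m$. In high dimension, further structure is needed, such as that assumed by Zhang et al. (2025).

## 7 Conclusions

We have determined what noise injection can guarantee against the noiseless expert in Lipschitz MDPs. Its standard forms remain limited by the imitator's Lipschitz constant, whereas scale-free noise attains the expert's exponent. This exponent is optimal and, in the setting of Theorem 8, so is the power of the logarithm. We have not determined the optimal power for $\alpha<1$ or for nonconstant experts. Our lower bounds concern guarantees stated in terms of the training error and, except for Proposition 7, do not cover noise that adapts to the state or to the learner.

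## Appendix A: The Noise Density

**Proof of Proposition 4.** Let $R=\max\{\|e\|,2^{-N}\}$, and let $v$ be the volume of the unit ball. The vector $e+\kappa RU$ has density $v^{-1}(\kappa R)^{-m}$ on a subset of the centered ball of radius $2R$, and zero elsewhere.

Let $k$ be the largest integer with $2^{2-k}\ge2R$. Then $0\le k\le N+1$ and $2^{2-k}<4R$. On that ball, the $k$-th component of the mixture gives $\ell\ge\rho_{N+1}v^{-1}(4R)^{-m}$. Taking the ratio proves the claim. ∎

## Appendix B: Results with Scale-Free Noise

We first couple the imitator with a perturbed expert. Fix $\kappa,\delta\in(0,1]$ and a switching time $n\in\mathbb N\cup\{\infty\}$. Let $s_0=\tilde s_0\sim\mu$. Given $(s_k,\tilde s_k)$, proceed as follows.

1. Draw $(a_k,b_k,\tilde b_k)$ by gluing two couplings. The pair $(a_k,b_k)$ is an optimal coupling of $\pi_I(\cdot|s_k)$ and $\pi_E(\cdot|s_k)$. The pair $(b_k,\tilde b_k)$ is the coupling of Definition 2 for $(s_k,\tilde s_k)$. Put $e_k=a_k-b_k$.
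2. If $k<n$, set $\zeta_k=0$. Otherwise, set $\zeta_k=e_k+\kappa\max\{\|e_k\|,\delta\}U_k$, with a fresh $U_k$ uniform in the unit ball.
3. Draw $(s_{k+1},\tilde s_{k+1})$ from an optimal coupling of $p(\cdot|s_k,a_k)$ and $p(\cdot|\tilde s_k,\Pi(\tilde b_k+\zeta_k))$.

For every $n$, the sequence $(s_k)$ has the law of an imitator trajectory. Hence, $u_k=\mathbb E[w(s_k)^\alpha]$ does not depend on $n$. Write $D_k=d_{\mathcal S}(s_k,\tilde s_k)$.

**Lemma 1.** *Let $z_k=u_k$ for $k<n$, and $z_k=\kappa^\alpha(u_k+\delta^\alpha)$ for $k\ge n$. Then,*
$$\mathbb E[D_t^\alpha]\le L_p^\alpha\sum_{i=1}^t\Lambda^{\alpha(i-1)}z_{t-i}.$$

*Proof.* We have $a_k=\Pi(b_k+e_k)$ and $\|e_k\|\le2$. Apply the triangle inequality through $p(\cdot|\tilde s_k,\Pi(\tilde b_k+e_k))$. By Definition 2 and Assumption 1,
$$\mathbb E[D_{k+1}\mid s_k,\tilde s_k]\le\Lambda D_k+L_p\,\mathbb E\big[\|e_k-\zeta_k\|\,\big|\,s_k,\tilde s_k\big].$$
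The last expectation equals $w(s_k)$ if $k<n$, and is at most $\kappa(w(s_k)+\delta)$ otherwise. Concavity and subadditivity of $x\mapsto x^\alpha$ give
$$\mathbb E[D_{k+1}^\alpha]\le\Lambda^\alpha\,\mathbb E[D_k^\alpha]+L_p^\alpha z_k.$$
The claim follows by iterating from $D_0=0$. ∎

Let $v_t$ be the expectation of $w^\alpha$ at time $t$ under the expert with noise $\eta^\star$, so that $\mathcal E_\alpha(\eta^\star)=(1-\gamma)\sum_t\gamma^tv_t$.

**Lemma 2.** *Let $\delta=2^{-N}$ and $M=(4/\kappa)^m/\rho_{N+1}$. For $t\ge n$,*
$$\mathbb E[w(\tilde s_t)^\alpha]\le M^{t-n}\rho_n^{-1}v_t.$$

*Proof.* Let $P_0$ and $P_\ell$ be the state kernels of the expert without noise and with noise of density $\ell$. Let $f\ge0$ be measurable. For $k<n$, we have $\mathbb E[f(\tilde s_{k+1})\mid s_k,\tilde s_k]=P_0f(\tilde s_k)$.

For $k\ge n$, condition first on $(s_k,\tilde s_k,a_k,b_k,\tilde b_k)$. By Proposition 4, $\zeta_k$ has conditional density at most $M\ell$. Averaging over $\tilde b_k\sim\pi_E(\cdot|\tilde s_k)$ then gives
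$$\mathbb E[f(\tilde s_{k+1})\mid s_k,\tilde s_k]\le M\,P_\ell f(\tilde s_k).$$
By iteration, $\mathbb E[f(\tilde s_t)]\le M^{t-n}\mu P_0^nP_\ell^{t-n}f$. The measure $\mu P_0^nP_\ell^{t-n}$ is the law of the noisy expert's state at time $t$ given $\tau=n$. This event has probability $\rho_n$, so taking $f=w^\alpha$ proves the claim. ∎

**Proof of Theorem 5.** Fix $t\le T$, and use the coupling with $n=\max\{t-j,0\}$ and $\delta=2^{-N}$. Since $w$ is $(L_E+L_I)$-LC,
$$u_t\le\mathbb E[w(\tilde s_t)^\alpha]+(L_E+L_I)^\alpha\,\mathbb E[D_t^\alpha].$$
We have $M\ge1$ and $\rho_n\ge\rho_T$. Thus, Lemmas 1 and 2 yield
$$u_t\le\frac{M^j}{\rho_T}v_t+(L_p(L_E+L_I))^\alpha\Big[\sum_{j<i\le t}\Lambda^{\alpha(i-1)}u_{t-i}+\kappa^\alpha\sum_{i=1}^t\Lambda^{\alpha(i-1)}(u_{t-i}+\delta^\alpha)\Big].$$
This inequality no longer involves the coupling. Multiply it by $(1-\gamma)\gamma^t$, sum over $t\le T$, and use $\gamma^i\Lambda^{\alpha(i-1)}=\gamma\theta^{i-1}$. With $X=(1-\gamma)\sum_{t\le T}\gamma^tu_t$, we obtain
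$$X\le\frac{M^j}{\rho_T}\mathcal E_\alpha(\eta^\star)+G\theta^jX+G\kappa^\alpha(X+\delta^\alpha).$$
Since $G\theta^j=1-\omega$ and $G\kappa^\alpha\le\omega/2$,
$$X\le\frac{2M^j}{\omega\rho_T}\mathcal E_\alpha(\eta^\star)+\delta^\alpha.$$
Finally, $w^\alpha\le2$, so the times $t>T$ contribute at most $2\gamma^{T+1}$. ∎

**Proof of Theorem 6.** Use the coupling with $n=\infty$, so that $(\tilde s_t)$ is a noiseless expert trajectory. The expert's mean reward is an $L_r(1+L_E)$-LC function of the state. At a state $s$, it differs from the imitator's mean reward by at most $L_rw(s)$. Using $D_t\le D_t^\alpha$, $w\le2w^\alpha$, and Lemma 1,
$$|J^{\pi_E}-J^{\pi_I}|\le L_r\sum_t\gamma^t\,\mathbb E\big[(1+L_E)D_t+w(s_t)\big]\le\frac{L_r}{1-\gamma}\left(\frac{(1+L_E)\gamma L_p^\alpha}{1-\theta}+2\right)\mathbb E_{d^{\pi_I}}[w^\alpha].$$
Apply Theorem 5 with $N=\lceil\alpha^{-1}\log_2(1/\varepsilon)\rceil$ and $T=\lceil(1-\gamma)^{-1}\log(1/\varepsilon)\rceil$. Its last two terms sum to at most $3\varepsilon$. Both $1/\rho_T$ and $1/\rho_{N+1}$ are at most $C\log(1/\varepsilon)(\log\log(1/\varepsilon))^2$, which gives the result. ∎

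## Appendix C: Negative Results

Throughout this appendix, $r_0=\min\{1,L_I/2\}$.

### C.1 A Common Construction

Theorems 3, 8 and 9 use a Lipschitz version of the classical combination lock. Let $L_p\ge1$, $T\in\mathbb N$, and $h=1/(T+1)$. Choose probabilities $q_0,\dots,q_T\in(0,1]$ and targets $e_0,\dots,e_T\in\mathbb R^m$ with $\|e_t\|\le r_0h$. Set $e_{T+1}=0$.

- The states are $(t,x)\in\{0,\dots,T+1\}\times[0,h]$, with distance $\max\{h|t-t'|,|x-x'|\}$. The initial state is $(0,0)$.
- For $t\le T$, action $a$ leads with probability $q_t$ to $\big(t+1,\min\{h,L_p(x+\|a-e_t\|)/q_t\}\big)$, and otherwise to $(t+1,h)$. States with $t=T+1$ are absorbing.
- The reward is $-L_r\min\{1,\|a\|\}$, so playing $0$ is optimal.
- At $(t,x)$, the imitator plays the vector with direction $e_t$ and norm $(\|e_t\|-L_Ix)_+$.

This is a zero-expert instance. Within a level, the factor $1/q_t$ is canceled by the probability $q_t$, so the transitions are $L_p$-LC, and the imitator is clearly $L_I$-LC. Two states on different levels are at distance $h|t-t'|$, and their successors are no farther apart. The imitator's actions at these states differ by at most $2r_0h\le L_Ih$.

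Let $Q_t=q_0\cdots q_{t-1}$ be the probability that the first branch is taken at every step before $t$. On this event, the imitator is at $(t,0)$ and plays $e_t$. Otherwise, $x=h$ and it plays $0$. Therefore,
$$J^{\pi_E}-J^{\pi_I}=L_r\sum_{t\le T}\gamma^tQ_t\|e_t\|.\tag{2}$$
On the same event, which is independent of $\eta$, the noisy expert is at
$$x_t=\min\Big\{h,\ Q_t^{-1}\sum_{k<t}L_p^{t-k}Q_k\|\eta_k-e_k\|\Big\}.$$
Hence, it can see a nonzero error at time $t$ only on the event
$$V_t=\Big\{L_I\sum_{k<t}L_p^{t-k}Q_k\|\eta_k-e_k\|<Q_t\|e_t\|\Big\}.$$
For $\nu\in\{1,2\}$, this gives
$$\mathcal E_\nu(\eta)\le\sum_{t\le T}\gamma^tQ_t\|e_t\|^\nu\,\mathbb P(V_t).\tag{3}$$

**Lemma 3.** *Let $\lambda>L_p$ and $j\ge1$ satisfy $L_I\sum_{i\ge j}(L_p/\lambda)^i>1$. There are $i_0\ge j$ and $\beta\in(0,1)$, depending only on $L_p,L_I,\lambda,j$, with the following property. Call $k$ a* hit *if $\|\eta_k-e_k\|<(1-\beta)\|e_k\|$. Suppose that $Q_k\|e_k\|$ is proportional to $\lambda^k$ for $t_0\le k\le T$. Then, for $t_0+i_0\le t\le T$, the event $V_t$ implies at least $j$ hits in $\{t-i_0,\dots,t-1\}$.*

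*Proof.* Choose $i_0$ and $\beta$ with $(1-\beta)L_I\sum_{i=j}^{i_0}(L_p/\lambda)^i\ge1$. If $i\le i_0$ and $t-i$ is not a hit, it contributes at least $(1-\beta)L_I(L_p/\lambda)^iQ_t\|e_t\|$ to the left-hand side in the definition of $V_t$. These weights decrease with $i$. With at most $j-1$ hits, their total is at least the sum over $j\le i\le i_0$. This is at least $Q_t\|e_t\|$, so $V_t$ fails. ∎

We will use that every hit satisfies $\beta\|e_k\|<\|\eta_k\|<2\|e_k\|$.

### C.2 Proofs of Theorems 3 and 9

Choose $\lambda\in(\max\{L_p,1/\gamma\},\Lambda_I)$ with $\bar\alpha(\lambda)<\alpha$. Since $\lambda<\Lambda_I$, we have $L_IL_p/(\lambda-L_p)>1$, so Lemma 3 applies with $j=1$.

Take $q_t=1$, $t_0=0$, and $\|e_t\|=y\lambda^t$, where $y$ is a small constant multiple of $\varepsilon$. Let $T$ be the largest integer with $y\lambda^T\le r_0/(T+1)$. Then $\lambda^T\le1/y$, so $T\le C\log(1/y)$ and $\gamma^T\ge y^{\bar\alpha(\lambda)}$. By maximality, $y\lambda^T>r_0/(\lambda(T+2))$. For small $\varepsilon$, the last term of (2) gives
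$$J^{\pi_E}-J^{\pi_I}\ge\frac{c\,y^{\bar\alpha(\lambda)}}{\log(1/y)}\ge\varepsilon^\alpha.$$
It remains to bound the training error.

**Proof of Theorem 3.** Take $e_t=y\lambda^t$, and fix $t\ge i_0$. There are two cases.

- Suppose $\sigma\le e_tL_p^{-t/4}$. A hit at one of the last $i_0$ steps requires $|\xi_k|>\beta\lambda^{-i_0}L_p^{t/4}$. Thus, $\mathbb P(V_t)\le i_0\,\mathbb P(|\xi_0|>\beta\lambda^{-i_0}L_p^{t/4})$.
- Suppose $\sigma>e_tL_p^{-t/4}$. For each $k\le t/2$, the event $V_t$ forces $|\sigma\xi_k-e_k|<e_tL_p^{-t/2}/L_I$. This confines $\xi_k$ to an interval of length at most $2L_p^{-t/4}/L_I$. By independence and the density bound, $\mathbb P(V_t)\le\min\{1,CL_p^{-t/4}\}^{t/2}$.

Both bounds are independent of $\sigma$ and $y$. Since $L_p>1$ and all moments of $\xi_0$ are finite, both decay faster than every exponential in $t$. By (3),
$$\mathcal E_2(\sigma\xi)\le y^2\sum_t(\gamma\lambda^2)^t\,\mathbb P(V_t)\le Cy^2.$$
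Choosing $y=\varepsilon/\sqrt C$ concludes the proof. ∎

**Proof of Theorem 9.** Draw the directions $e_t/\|e_t\|$ independently and uniformly from $\{\pm m^{-1/2}\}^m$. A hit satisfies $\|\eta_k-e_k\|^2<(1-\beta)\|e_k\|^2$, and therefore
$$2\langle\eta_k,e_k\rangle>\|\eta_k\|^2+\beta\|e_k\|^2\ge2\sqrt\beta\,\|\eta_k\|\,\|e_k\|.$$
Given $\eta$, Hoeffding's inequality bounds the probability of this event by $e^{-m\beta/2}$. By Lemma 3 and (3), the average of $\mathcal E_2(\eta)$ over the directions is at most
$$Cy^2+\frac{i_0\,e^{-m\beta/2}}{1-\gamma}.$$
This is at most $\varepsilon^2$ for $y=c\varepsilon$ and $m\ge C\log(1/\varepsilon)$. Some choice of directions does at least as well as the average. ∎

### C.3 Proof of Theorem 8

We draw an instance at random, hiding both the starting time and the size of each target.

**The random instance.** By assumption, $L_I\sum_{i\ge j}(\gamma L_p)^i>1$. Hence, Lemma 3 applies with this $j$ and some $\lambda>1/\gamma$. Put
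$$g=\gamma\lambda>1,\quad N=\log\frac1\varepsilon,\quad n=\left\lceil\frac{(j+1)\log N}{\log g}\right\rceil,\quad B=\frac{N}{8(n+1)},\quad T_0=\left\lfloor\frac{N}{4\log(1/\gamma)}\right\rfloor.$$
Let $y\in[\varepsilon^2,\varepsilon]$, to be fixed below. No constant will depend on $y$ or on $\eta$.

Draw $t_0$ uniformly from $\{1,\dots,T_0\}$, and set $T=t_0+n$. Draw $Z_{t_0},\dots,Z_T$ independently and uniformly from $[B,2B]$. Let $q_{k-1}=\exp(-Z_k)$ for $t_0\le k\le T$, and let all other probabilities be $1$. Set $e_k=0$ for $k<t_0$, and
$$e_k=\frac{y\,\gamma^{-t_0}\lambda^{k-t_0}}{Q_k}=y\,\gamma^{-t_0}\lambda^{k-t_0}\exp(Z_{t_0}+\dots+Z_k),\qquad t_0\le k\le T.$$
Both $\gamma^{-t_0}$ and $1/Q_k$ are at most $\varepsilon^{-1/4}$, while $\lambda^n\le N^C$ and $h\ge c/N$. So, for small $\varepsilon$, the nonzero targets satisfy $\varepsilon^2\le e_k\le\varepsilon^{1/2}N^C\le r_0h$, as required.

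At time $t=t_0+i$, we have $\gamma^tQ_te_t=yg^i$. By (2), every realization satisfies
$$J^{\pi_E}-J^{\pi_I}\ge L_r\,y\,g^n\ge L_r\,y\,N^{j+1}.\tag{4}$$
Now fix a realization of $\eta$ and $i\in\{i_0,\dots,n\}$. Write $t=t_0+i$ and $W=\{t-i_0,\dots,t-1\}$. We bound the probability of $V_t$ over the random instance.

**Guessing the sizes.** Condition on $t_0$ and $Z_{t_0},\dots,Z_{k-1}$. A hit at $k\in W$ requires $\beta e_k<|\eta_k|<2e_k$. This confines $Z_k$ to an interval of length $\log(2/\beta)$, so it has conditional probability at most $C/B$. Conditioning successively and taking a union bound over the $j$-element subsets of $W$,
$$\mathbb P(W\text{ contains at least }j\text{ hits}\mid t_0)\le CB^{-j}.\tag{5}$$

**Guessing the time.** Call $k$ a *record* if $\beta\varepsilon^2\le|\eta_k|\le2$ and $|\eta_l|\le\exp(-B/2)|\eta_k|$ for all $l<k$. Records depend only on $\eta$. Successive records increase by a factor of at least $\exp(B/2)$, so there are at most $CN/B$ of them. Each lies in $W$ for at most $i_0$ values of $t_0$. Since $T_0\ge cN$,
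$$\mathbb P(W\text{ contains a record})\le C/B.\tag{6}$$

We claim that, on $V_t$, every hit $k\in W$ is a record. The bounds on $|\eta_k|$ follow from those on $e_k$. For $l<k$, the definition of $V_t$ and $L_p\ge1$ give
$$L_IQ_l|\eta_l-e_l|<Q_te_t\le\lambda^{i_0}Q_ke_k.$$
Moreover, $Q_le_l\le Q_ke_k$ and $Q_k/Q_l\le q_{k-1}\le\exp(-B)$. Therefore,
$$|\eta_l|\le\Big(1+\frac{\lambda^{i_0}}{L_I}\Big)\exp(-B)\,e_k\le\exp(-B/2)\,|\eta_k|,$$
where the last step uses $e_k<|\eta_k|/\beta$ and the fact that $B\to\infty$ as $\varepsilon\to0$. This proves the claim.

**Conclusion.** By Lemma 3 and the claim, $V_t$ implies the events in both (5) and (6). With $\eta$ fixed, the second depends only on $t_0$. Hence, $\mathbb P(V_{t_0+i})\le CB^{-j-1}$.

Averaging (3) over $\eta$ and over the instance,
$$\mathbb E[\mathcal E_1(\eta)]\le\sum_{i=0}^{i_0-1}yg^i+CB^{-j-1}\sum_{i=i_0}^nyg^i\le C_1\,y\,(\log N)^{j+1},$$
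because $g^n\le gN^{j+1}$ and $N/B\le C\log N$. Choose $y=\varepsilon/(C_1(\log N)^{j+1})$, which lies in $[\varepsilon^2,\varepsilon]$ for small $\varepsilon$. Some instance then has $\mathcal E_1(\eta)\le\varepsilon$, and (4) gives the stated gap. ∎

### C.4 Proofs of Theorem 2 and Proposition 7

Both proofs adapt the clipped linear system of Maran, Metelli, and Restelli (2023).

**Proof of Theorem 2.** Let $\chi_k=\min\{1,|\eta_k|\}$ and $b=\mathbb E[\chi_0]$. Define
$$G=\frac{\gamma L_pL_I}{1-\gamma L_p},\qquad y=\varepsilon+\frac{4b}{1-\gamma},\qquad q=\frac{\varepsilon}{2(y+Gb)}\le\frac12.$$
Consider the following zero-expert instance.

- The state space is $[0,1]\cup\{\bot\}$, where $\bot$ is absorbing and at distance $1$ from every other state.
- The initial state is $0$ with probability $q$, and $\bot$ otherwise.
- From $x$, action $a$ leads to $\min\{1,L_p(x+|a|)\}$.
- The reward is $r(x,a)=-L_r(x+\min\{1,|a|\})$, with $r(\bot,a)=r(0,a)$.
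- The imitator is $\pi_I(x)=\min\{r_0,y+L_Ix\}$, with $\pi_I(\bot)=0$.

The noiseless expert has return $0$. Starting from $0$, the noisy expert satisfies $\mathbb E[x_t]\le b\sum_{i=1}^tL_p^i$. Hence, $\mathcal E_1(\eta)\le q(y+Gb)\le\varepsilon$.

Put $\Delta=\varepsilon^{1/(2-\bar\alpha_I)}\ge\varepsilon$. If $b\ge\Delta$, the first step from $\bot$ already gives a gap of at least $L_r\Delta/2$.

Otherwise, $y\le C\Delta\le r_0/2$ for small $\varepsilon$, and $q\ge c\varepsilon/y$. Since $1/\Lambda_I<\gamma$, Markov's inequality gives $\sum_k\Lambda_I^{-k}\chi_k\le y/2$ with probability at least $1/2$. On this event, start the noisy imitator from $0$. If $t\ge1$ and $x_0,\dots,x_t$ are all below $x_*=r_0/(2L_I)\le1/4$, no clipping occurs. Then $x_{k+1}\ge\Lambda_Ix_k+L_p(y-\chi_k)$ for $k<t$, and so $x_t\ge\Lambda_I^{t-1}y/2$.

The state therefore reaches $x_*$ by time $2+\log(1/y)/\log\Lambda_I$. The gap is at least
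$$c\,q\,y^{\bar\alpha_I}\ge c\,\varepsilon\,y^{\bar\alpha_I-1}\ge c\,\varepsilon\,\Delta^{\bar\alpha_I-1}=c\,\Delta.\qquad∎$$

**Proof of Proposition 7.** Let $\mathcal S=[0,1]$, $\mathcal A=\mathbb R$, $s_0=0$, and $r(s,a)=-L_rs$. The next state is $L_p(s+a)$ clipped to $[0,1]$. For $\varepsilon\le1/2$, take
$$\pi_E(s)=\min\{1,L_Es\},\qquad\pi_I(s)=\min\{1,L_Es+\varepsilon\}.$$
Both policies are $L_E$-LC, and $w\le\varepsilon$. The expert stays at $0$ and has return $0$.

While $s_t<1/(2(1+L_E))$, the imitator follows $s_{t+1}=\min\{1,\Lambda_Es_t+L_p\varepsilon\}$. It reaches this threshold by time $\log(1/\varepsilon)/\log\Lambda_E+C$. The reward at the crossing time alone gives a gap of at least $c\,\varepsilon^{\bar\alpha_E}$. ∎
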